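# Kernel Plateau and Grokking Time of the Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field Langevin dynamics minimizes an entropy-regularized risk, but its guaranteed convergence time is exponential in the inverse temperature, and the guarantee does not describe the predictor along the way. We analyze the trajectory of a two-layer network with a tanh-type activation, trained from uniform initialization on $n$ samples of a Gaussian single-index model in dimension $d$. The output scale is $A=d^\gamma$ with $0<\gamma<1$, and $n\asymp Ad$. The network quickly reaches a plateau on which it partly memorizes the data and generalizes like a kernel method. Above an explicit critical temperature the plateau is final. Below it, the plateau lasts for a time $e^{(B+o(1))d}$, where $B$ is the barrier of an explicit function of one variable, and the eventual predictor is a soft-thresholding of the target. We obtain the exact training and test errors in both states.

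## 1 INTRODUCTION

A two-layer network with $M$ neurons and output scale $A$ computes $\frac AM\sum_{j\le M}\sigma(\theta_j\cdot x)$. As $M\to\infty$ it becomes $h_q(x)=A\,\mathbb E_q[\sigma(\theta\cdot x)]$, where $q$ is the distribution of the neurons, and noisy gradient descent becomes the *mean field Langevin dynamics*. A larger $A$ pushes the network toward kernel behavior (Chizat et al., 2019).

Nitanda et al. (2022) and Chizat (2022) proved that this dynamics converges at every temperature $\lambda>0$. Their rate is governed by the log-Sobolev constant of a *proximal Gibbs distribution*, for which the general bound is $e^{-O(A/\lambda)}$. Nitanda et al. ask how this dependence can be refined for structured learning problems. Behind the question lies the purpose of the mean field regime: one wants to know when noisy gradient descent learns features from a finite sample, how long this takes, and what the network then predicts.

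We address these three questions for single-index data. Our main tool is the duality gap, which Nitanda et al. proposed as a numerical diagnostic. We evaluate it at explicit dual vectors. Since the objective decreases in time, one such certificate controls the training residuals over an exponentially long period.

### 1.1 Contributions

- We show that the dynamics relaxes in bounded time to a plateau, and we identify its predictor and its training residuals there.
- We find the sharp exponent of the time at which feature learning begins. This establishes *grokking*, that is, generalization long after the training error has become small. It also shows that exponential dependence on $A/\lambda$ occurs for typical data and the standard initialization.
- We compute the limiting predictor and the critical temperature. Above that temperature the exponential delay disappears.

### 1.2 Related Literature

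**Mean field Langevin dynamics.** Suzuki et al. (2023), Mousavi-Hosseini et al. (2025) and Shang et al. (2026) give upper bounds on the sample complexity of feature learning. Wang and Chizat (2026) identify the convergence rate near equilibrium. These results do not determine the time needed from the standard initialization, or the exact test error. Chen et al. (2020) prove kernel-like behavior for sufficiently large output scale.

**Exact asymptotics.** For $d\ll n\ll d^2$, rotation-invariant kernel methods learn only the linear part of a target, and the nonlinear part of the kernel acts as an additional ridge penalty (Ghorbani et al., 2021; Bartlett et al., 2021). Our effective temperature is a nonlinear counterpart of that penalty. Beyond kernels, asymptotic descriptions are available for quadratic activations (Erba et al., 2025; Martin et al., 2026) and from dynamical mean field theory (Montanari and Urbani, 2025).

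**Grokking and metastability.** Grokking was reported by Power et al. (2022) and linked to a departure from the kernel regime by Kumar et al. (2024) and Lyu et al. (2024). The work closest to ours is Rubin et al. (2024). They predict a first-order transition in networks trained to equilibrium, in which some neurons occupy a second well of a scalar potential. Their derivation is nonrigorous and replaces sums over samples by integrals. We prove this picture for our model, retain the finite sample, and analyze the dynamics. Exponential trapping of a single Langevin particle near zero overlap is known from tensor PCA (Ben Arous et al., 2020).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the data distribution. Their empirical versions are $\|\cdot\|_n$ and $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$. The variable $Z$ is standard normal, and $\hat f_j$ is the $j$-th normalized Hermite coefficient of $f$. Derivatives in $\theta$ and the distance $W_2$ are Riemannian unless stated otherwise.

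Constants $C,c>0$ do not depend on $d$. "W.h.p." means with probability tending to one. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over the measures and times under discussion.

## 2 PRELIMINARIES

### 2.1 Problem Setup

Neurons lie on the unit sphere $\mathbb S^{d-1}$, whose uniform measure is $\pi$. The spherical constraint takes the place of weight decay. Given i.i.d. samples $(x_i,y_i)_{i\le n}$, the objective is

$$\mathcal L(q)=\tfrac12\|r_q\|_n^2+\lambda\,\mathrm{KL}(q\|\pi),\qquad r_q=y-h_q .$$

**Assumption 1 (Model).** The input is $x\sim\mathcal N(0,I_d)$, and $z=\theta^\circ\cdot x$ for a unit vector $\theta^\circ$. Given $x$, the label has law $\mathcal N(f(z),\varsigma^2)$, where $\varsigma>0$ and $f$ is a fixed measurable function of polynomial growth. The activation $\sigma$ is odd and smooth, has bounded derivatives of every order, and satisfies $|\sigma|\le1$ and $\hat\sigma_1\ne0$. Moreover $\hat\sigma_j\hat f_j\ne0$ for some $j\ge3$.

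**Assumption 2 (Scaling).** For fixed $\gamma\in(0,1)$ and $\alpha,\tau>0$, as $d\to\infty$,

$$A=d^\gamma,\qquad \frac n{Ad}\to\alpha,\qquad \tau_d:=\frac{\lambda d}A\to\tau .$$

This is the scaling in which memorization and feature learning compete. As the proofs show, memorizing $n$ labels costs entropy of order $n/A^2$. Aligning a fraction $1/A$ of the neurons with $\theta^\circ$ costs entropy of order $d/A$.

### 2.2 Optimization Dynamics

Put $u_r(\theta)=\tau_d^{-1}\langle r,\sigma(\theta\cdot x)\rangle_n$. The proximal Gibbs distribution is $p_q\propto e^{d\,u_{r_q}}\pi$. We measure time in units of $1/(\lambda d)$, so that the dynamics reads

$$\mathrm d\theta_t=\Big(\nabla u_{r_t}(\theta_t)-\tfrac{d-1}d\theta_t\Big)\mathrm dt+\sqrt{2/d}\,(I_d-\theta_t\theta_t^\top)\,\mathrm dW_t,\qquad\theta_0\sim\pi. \tag{1}$$

Here $q_t$ is the law of $\theta_t$ given the data, $r_t=r_{q_t}$ and $h_t=h_{q_t}$. The density of $q_t$ is smooth and positive, and

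$$-\frac{\mathrm d}{\mathrm dt}\mathcal L(q_t)=\mathcal E_t:=\lambda d\;\mathbb E_{q_t}|b_t|^2,\qquad b_t=\nabla u_{r_t}-\tfrac1d\nabla\log\frac{\mathrm dq_t}{\mathrm d\pi}. \tag{2}$$

Since $h_\pi=0$, we have $\mathcal L(q_t)\le\frac12\|y\|_n^2$. We use three known results.

**(F1)** The minimizer $q_*$ of $\mathcal L$ is unique and equals $p_{q_*}$. If every $p_{q_t}$ has log-Sobolev constant at least $\alpha_{\rm LS}$, then

$$\lambda\mathrm{KL}(q_t\|q_*)\le\mathcal L(q_t)-\mathcal L(q_*)\le e^{-2\alpha_{\rm LS}t/d}\mathcal L(\pi)$$

(Nitanda et al., 2022; Chizat, 2022; on manifolds, Wang et al., 2024, Theorem 2.1). By Holley and Stroock (1987), one may take $\alpha_{\rm LS}=(d-2)e^{-2d\|y\|_n/\tau_d}$.

**(F2)** If $\mu\propto e^H\pi$ and $\nabla^2H\preceq d-2-K$ with $K>0$, then $W_2^2(q,\mu)\le\frac2K\mathrm{KL}(q\|\mu)$ (Bakry and Émery, 1985; Otto and Villani, 2000).

**(F3)** Let $q$ have a smooth positive density, and let $\theta\mapsto\exp_\theta\Delta(\theta)$ transport $q$ optimally to $\tilde q$. Then (Villani, 2009, Theorem 23.14)

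$$\mathrm{KL}(\tilde q\|\pi)\ge\mathrm{KL}(q\|\pi)+\mathbb E_q\Big[\Delta\cdot\nabla\log\frac{\mathrm dq}{\mathrm d\pi}\Big]+\frac{d-2}2\,\mathbb E_q|\Delta|^2.$$

### 2.3 The Effective Potential

Split the activation and the target into linear and nonlinear parts:

$$\psi(a)=\sigma(a)-\hat\sigma_1a,\qquad v=\mathbb E\psi(Z)^2,\qquad f_{\rm lin}(z)=\hat f_1z,\qquad f_{\rm nl}=f-f_{\rm lin}.$$

For a neuron with overlap $m=\theta\cdot\theta^\circ$, let

$$s_m(z)=\mathbb E_Z\,\sigma\big(mz+\sqrt{1-m^2}\,Z\big),\qquad I(m)=-\tfrac12\log(1-m^2),$$

$$U(m)=\langle f_{\rm nl},s_m\rangle=\sum_{j\ge3}\hat\sigma_j\hat f_jm^j.$$

**Definition 1.** The *effective temperature* is $T=\tau+v/\alpha$, and $\rho=\tau/T$. The *critical temperature*, *effective potential* and *barrier* are

$$T_c=\sup_{m\neq0}\frac{U(m)}{I(m)},\qquad J=I-\frac UT,\qquad B=\inf_{m:\,J(m)<0}\ \max_{0\le a\le1}J(am).$$

We call $T$ *regular* if $J'\ne0$ at every zero of $J$ other than $0$.

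We have $0<T_c<\infty$. Since $J(m)\sim m^2/2$ at the origin, $B>0$, and $B<\infty$ exactly when $T<T_c$. The ratio $U/I$ is analytic, nonconstant and tends to zero at $\pm1$. The irregular values of $T$ are its positive critical values, so they form a discrete subset of $(0,\infty)$.

**Definition 2.** Let $\varphi_*$ be the $L^2$ projection of $f$ onto the closed convex set

$$\mathcal C=\{\varphi(z):\ \langle\varphi,s_m\rangle\le T\,I(m)\ \text{ for all }|m|<1\},$$

and put $f_\infty=f-\varphi_*$.

Thus $f_\infty$ is an atomic soft-thresholding of $f$, in the sense of Bhaskar et al. (2013). Letting $m\to0$ shows that $\mathcal C$ is orthogonal to $z$, so $\varphi_*$ is also the projection of $f_{\rm nl}$. Consequently $f_\infty=f_{\rm lin}$ if $T\ge T_c$, and $\|\varphi_*\|<\|f_{\rm nl}\|$ if $T<T_c$.

## 3 CONVERGENCE ANALYSIS

### 3.1 The Three Stages of Training

Write $\mathcal L_0=\frac\rho2(\varsigma^2+\|f_{\rm nl}\|^2)$ and $\mathcal L_\infty=\mathcal L_0-\frac\rho2\|f_\infty-f_{\rm lin}\|^2$.

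**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $T$ is regular. Fix $\delta>0$, and let $t_d\to\infty$ arbitrarily slowly.*

*(i) (Plateau.) Uniformly over $t_d\le t\le e^{(B-\delta)d}$,*

$$\|h_t-f_{\rm lin}\|=o(1),\qquad\|r_t-\rho(y-f_{\rm lin})\|_n=o(1),\qquad\mathcal L(q_t)=\mathcal L_0+o(1).$$

*If $T>T_c$, this holds uniformly over all $t\ge t_d$.*

*(ii) (Onset of feature learning.) If $T<T_c$, there is $c>0$ such that w.h.p.*

$$\langle h_t,f_{\rm nl}\rangle\ge c\qquad\text{for all }t\ge e^{(B+\delta)d}.$$

*(iii) (Equilibrium.) There is $C$ such that, uniformly over $t\ge e^{Cd}$,*

$$\|h_t-f_\infty\|=o(1),\qquad\|r_t-\rho(y-f_\infty)\|_n=o(1),\qquad\mathcal L(q_t)=\mathcal L_\infty+o(1).$$

On the plateau $\langle h_t,f_{\rm nl}\rangle=o(1)$, and Lemma 2 below gives $\|h_t\|\le C$ at all times. Hence $B$ is the exact exponent of the time at which the network becomes correlated with the nonlinear part of the target. The limiting mean squared errors are as follows.

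| | Test error | Training error |
|---|---|---|
| Plateau | $\varsigma^2+\Vert f_{\rm nl}\Vert^2$ | $\rho^2(\varsigma^2+\Vert f_{\rm nl}\Vert^2)$ |
| Equilibrium | $\varsigma^2+\Vert\varphi_*\Vert^2$ | $\rho^2(\varsigma^2+\Vert\varphi_*\Vert^2)$ |

The test errors and the barrier depend on $(\alpha,\tau)$ only through $T$. In the original units, a finite sample raises the temperature from $\lambda$ to $\lambda+vA^2/n$. In particular, if $\alpha\le v/T_c$, no choice of $\tau$ leads to feature learning.

### 3.2 Consequences

**Corollary 1 (Optimization time).** *In the setting of Theorem 1, if $T>T_c$, then $\mathcal L(q_{t_d})-\mathcal L(q_*)=o(1)$. If $T<T_c$, this gap tends to $\frac\rho2\|f_\infty-f_{\rm lin}\|^2>0$ throughout the plateau. In that case, w.h.p., any log-Sobolev constant valid along the whole trajectory is at most $e^{-(B-\delta)d}$.*

*Proof.* Compare (i) with (iii). For the last claim, apply (F1) at $t=e^{(B-\delta/2)d}$, where we may assume $\delta<B$. ∎

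Since $d=\tau_dA/\lambda$, the general time bound $e^{O(A/\lambda)}$ is attained below $T_c$, up to the constant in the exponent.

**Corollary 2 (Grokking).** *Let $\sigma=\tanh$, and let $f$ be odd and nonlinear. For every $\epsilon>0$ there are $\alpha,\tau$ such that, w.h.p., the training error is below $\epsilon$ for all $t\ge t_d$. The excess test error is $\|f_{\rm nl}\|^2+o(1)$ from time $t_d$ to time $e^{(B-\delta)d}$, and it is eventually below $\epsilon$.*

*Proof.* The Fourier transform of $\tanh'$ is positive, so $\hat\sigma_j=\mathbb E\sigma^{(j)}(Z)/\sqrt{j!}\ne0$ for every odd $j$. As $T\to0$, any weak limit $\varphi$ of $\varphi_*$ satisfies $\langle\varphi,s_m\rangle\le0$ for all $m$. Since $s_{-m}=-s_m$, these inner products vanish, and so $\varphi$ is even. Thus $\|\varphi_*\|^2\le\langle\varphi_*,f\rangle\to0$. Choose a small regular $T$, and then $\tau\ll T$. The training error is at most $2\mathcal L_0+o(1)=O(\rho)+o(1)$. ∎

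The barrier has a simple form at low temperature. Let $k\ge3$ be the first index with $\hat\sigma_k\hat f_k\ne0$. Rescaling $m$ by $T^{1/(k-2)}$ gives

$$B\sim\Big(\frac12-\frac1k\Big)\Big(\frac T{k|\hat\sigma_k\hat f_k|}\Big)^{2/(k-2)}\qquad(T\to0).$$

## 4 PRIMAL-DUAL VIEWPOINT

This section bounds the objective from both sides and proves Theorem 1(iii). Set $\beta=A/(\lambda n)$ and $\kappa=1/(\alpha\tau)$. Then

$$A\beta=\lambda n\beta^2\to\kappa,\qquad1+\kappa v=1/\rho,\qquad\log d\ll1/\lambda\ll d.$$

### 4.1 Basic Properties

We call $g=g(z,y)\in L^2$ *admissible* if $\langle g,z\rangle=0$. Bounded admissible functions are dense among admissible ones. Write $\psi_\theta(x)=\psi(\theta\cdot x)$. For admissible $g$,

$$U_g(m):=\langle g,s_m\rangle=\langle g,\psi_\theta\rangle,\qquad|U_g(m)|\le\|g\||m|^3,\qquad A\,\mathbb E_qU_g(m)=\langle g,h_q\rangle.$$

We call $q$ *moderate* if $\mathcal L(q)\le C$ for a fixed constant $C$. Under $\pi$, the overlap with any unit vector has density $c_de^{-(d-3)I}$ with $c_d\le\sqrt d$. The variational formula for $\mathrm{KL}$ and (F2) therefore give, for moderate $q$,

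$$\mathbb E_qI(m)\le C/A,\qquad\sup_{|e|=1}\mathbb E_q(\theta\cdot e)^2\le C/A,\qquad W_2^2(q,\pi)\le C/A. \tag{3}$$

We work on the event that $\|y\|_n\le Y$ for a constant $Y$, that $\max_i|y_i|\le A$ and $\max_i|x_i|\le2\sqrt d$, and that the spectrum of $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ lies in $[\frac12,2]$. This event holds w.h.p. The next two lemmas are proved in the appendix.

**Lemma 1.** *Each of the following holds w.h.p.*

*(a) For every $r$, the Euclidean gradient of $u_r$ is bounded by $C\|r\|_n$. If $\|r\|_n\le Y$ and $\|r\|_\infty\le2A$, its Euclidean Hessian is bounded by $C$ on $\mathbb R^d$.*

*(b) For each $\delta>0$ there are constants $K,\eta>0$ with the following property. Whenever $\|r\|_n\le Y$ and $\|r\|_\infty\le A^{2/3}$, there are at most $K$ unit vectors $\theta_a$ such that $\tau_d^{-1}\langle r,\psi_\theta\rangle_n$, its gradient and its Hessian are bounded by $\delta$ on $\{\theta:\max_a|\theta\cdot\theta_a|<\eta\}$.*

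*(c) For a fixed bounded admissible $g$, we have $|\langle g,x\rangle_n|=o(1)$. The gradient and Hessian of $\langle g,\psi_\theta\rangle_n-U_g(m)$ are $o(1)$ uniformly in $\theta$.*

*(d) The map $V(\theta)=\frac1n\sum_i\psi_\theta(x_i)x_i$ is $CA^{-1/2}$-Lipschitz on the sphere.*

**Lemma 2.** *W.h.p., all moderate $q,q'$ satisfy*

$$\|h_q-h_{q'}\|\le C\|h_q-h_{q'}\|_n+C\sqrt A\,W_2(q,q').$$

*In particular, taking $q'=\pi$ gives $\|h_q\|\le C$.*

### 4.2 Primal and Dual Bounds

The limiting dual objective is $\mathcal D(g)=\langle g,y\rangle-\|g\|^2/(2\rho)$. For bounded admissible $g$, define

$$\Xi_g(\theta)=\frac A\lambda\big(\langle g,\psi_\theta\rangle_n-U_g(m)\big),\qquad G_g\propto e^{\Xi_g}\pi.$$

Thus $G_g$ is the Gibbs distribution of the dual vector $g$, with the linear part and the mean of its potential removed.

**Proposition 1 (Dual bound).** *For admissible $g$, uniformly over moderate $q$,*

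$$\mathcal L(q)\ge\mathcal D(g)+\tfrac12\|r_q-g\|_n^2+A\,\mathbb E_q[\tau I(m)-U_g(m)]-o(1). \tag{4}$$

*If $g$ is bounded, then also*

$$\mathcal L(q)\ge\mathcal D(g)+\lambda\mathrm{KL}(q\|G_g)-A\,\mathbb E_qU_g(m)-o(1). \tag{5}$$

*Proof.* Let $g$ be bounded. Decompose $h_q$ orthogonally as $w_q\cdot x+A\,\mathbb E_q\psi_\theta$. Lemma 2 gives $|w_q|\le C$, so $\langle g,w_q\cdot x\rangle_n=o(1)$ by Lemma 1(c). Completing the square yields

$$\mathcal L(q)=\langle g,y\rangle-\tfrac12\|g\|^2+\tfrac12\|r_q-g\|_n^2-A\,\mathbb E_qU_g+\lambda\big(\mathrm{KL}(q\|\pi)-\mathbb E_q\Xi_g\big)+o(1). \tag{6}$$

The variable $g\psi_\theta$ is uniformly sub-Gaussian, with variance at most $v\|g\|^2+C|m|$. Averaging over the sample gives

$$\mathbb E\,e^{\Xi_g(\theta)}\le\exp\big(n\beta^2(\tfrac12v\|g\|^2+C|m|+C\beta)\big).$$

Let $H=(1-A^{-1/2})(d-3)I(m)\ge0$. Since $I\ge m^2/2$,

$$Cn\beta^2|m|-A^{-1/2}(d-3)I(m)\le\frac{C\sqrt A}{\lambda^2d}=o(1/\lambda).$$

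Integrating against the density of $m$ and applying Markov's inequality, we obtain

$$\lambda\log\int e^{\Xi_g+H}\mathrm d\pi\le\tfrac12\kappa v\|g\|^2+o(1).$$

Now $\mathrm{KL}(q\|\pi)-\mathbb E_q\Xi_g$ is at least $\mathbb E_qH-\log\int e^{\Xi_g+H}\mathrm d\pi$. With (3) and (6), this gives (4). The same quantity equals $\mathrm{KL}(q\|G_g)-\log\int e^{\Xi_g}\mathrm d\pi$, which gives (5).

Finally, $\|r_q\|_n$ and $\|h_q\|$ are bounded, so (4) extends to all admissible $g$ by approximation. ∎

The matching upper bound comes from a mixture in which most neurons memorize and a few align with $\theta^\circ$. It is constructed in Appendix A.3.

**Proposition 2 (Primal construction).** *Let $g$ be bounded and admissible, and let $\tilde f=az+\sum_jc_js_{m_j}$ be a finite sum with $c_j>0$ and $|m_j|<1$. There is a data-dependent $\tilde q$ such that*

$$\|h_{\tilde q}-\tilde f\|=o(1),\qquad\|h_{\tilde q}-\tilde f-\kappa vg\|_n=o(1),$$

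$$\mathcal L(\tilde q)\le\tfrac12\|y-\tilde f-\kappa vg\|^2+\tfrac12\kappa v\|g\|^2+\tau\sum_jc_jI(m_j)+o(1). \tag{7}$$

*If the sum is empty, then also $A\,\mathbb E_{\tilde q}m^2=o(1)$, and $\tilde q(E)\le e^{o(d)}\pi(E)^{1/2}$ for all Borel sets $E$.*

At $g=\rho(y-\tilde f)$, the first two terms of (7) sum to $\frac\rho2\|y-\tilde f\|^2$.

### 4.3 The Plateau State

Let $g_0=\rho(y-f_{\rm lin})$. This function is admissible, and

$$\mathcal D(g_0)=\mathcal L_0,\qquad\tau I-U_{g_0}=\tau J.$$

For $\epsilon\in(0,1)$, choose a bounded admissible $g$ with $\|g-g_0\|\le\epsilon$. Let $\tilde q_\epsilon$ be given by Proposition 2 with $\tilde f=f_{\rm lin}$. Then

$$\mathcal L(\tilde q_\epsilon)\le\mathcal L_0+C\epsilon+o(1),\qquad\|r_{\tilde q_\epsilon}-g_0\|_n\le C\epsilon+o(1). \tag{8}$$

**Proposition 3.** *If $\mathcal L(q)\le\mathcal L_0+o(1)$ and $A\,\mathbb E_qm^2=o(1)$, then*

$$\mathcal L(q)=\mathcal L_0+o(1),\qquad\|r_q-g_0\|_n=o(1),\qquad\|h_q-f_{\rm lin}\|=o(1).$$

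*Proof.* The first two claims follow from (4) at $g_0$, because $J\ge-Cm^2$.

By (5), both $\lambda\mathrm{KL}(q\|G_g)$ and $\lambda\mathrm{KL}(\tilde q_\epsilon\|G_g)$ are at most $C\epsilon+o(1)$. Lemma 1(c) gives $\nabla^2\Xi_g=o(d)$, so (F2) applies to $G_g$ with $K=d/2$. Hence $A\,W_2^2(q,\tilde q_\epsilon)\le C\epsilon+o(1)$. Lemma 2 and (8) give $\|h_q-h_{\tilde q_\epsilon}\|\le C\sqrt\epsilon+o(1)$. Since $\|h_{\tilde q_\epsilon}-f_{\rm lin}\|=o(1)$ and $\epsilon$ is arbitrary, the third claim follows. ∎

### 4.4 The Equilibrium

*Proof of Theorem 1(iii).* By (F1) and Pinsker's inequality, for $C$ large and $t\ge e^{Cd}$ both $\mathcal L(q_t)-\mathcal L(q_*)$ and $\sup_x|h_t(x)-h_{q_*}(x)|$ are $o(1)$. It suffices to treat $q_*$.

*Step 1: the duality gap closes.* Consider the convex cone of pairs $(\tilde f,c)$, with $\tilde f$ as in Proposition 2 and $c\ge T\sum_jc_jI(m_j)$. We claim that its closure in $L^2\times\mathbb R$ contains $(f_\infty,\langle\varphi_*,f_\infty\rangle)$.

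Otherwise, separation provides $\varphi$ and $a\ge0$ such that $\langle\varphi,s_m\rangle\le aTI(m)$ for all $m$ and $\langle\varphi-a\varphi_*,f_\infty\rangle>0$. Then $\varphi'=(\varphi+\varphi_*)/(1+a)$ lies in $\mathcal C$ and satisfies $\langle\varphi'-\varphi_*,f-\varphi_*\rangle>0$. This contradicts the definition of $\varphi_*$.

Let $g_*=\rho(y-f_\infty)$, which is admissible. Approximating $f_\infty$ and $g_*$ in (7) gives

$$\mathcal L(q_*)\le\tfrac\rho2(\varsigma^2+\|\varphi_*\|^2)+\rho\langle\varphi_*,f_\infty\rangle+o(1)=\mathcal D(g_*)+o(1).$$

Moreover $\mathcal D(g_*)=\mathcal L_\infty$, and $U_{g_*}\le\tau I$ because $\varphi_*\in\mathcal C$. So (4) yields $\mathcal L(q_*)=\mathcal L_\infty+o(1)$ and $\|r_{q_*}-g_*\|_n=o(1)$.

*Step 2: the test predictions.* We use a stability argument in the style of Bousquet and Elisseeff (2002). Add a fresh sample $(x,y)$, keeping the product of $\lambda$ and the sample size fixed. Let $q^+$ be the new minimizer, and put

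$$r^+=y-h_{q^+}(x),\qquad\Delta=h_{q^+}(x)-h_{q_*}(x).$$

Step 1 applies to the enlarged problem. Its squared empirical residual norm is at most that of the labels, so it is uniformly integrable. Exchangeability then gives $\mathbb E(r^+-g_*(z,y))^2\to0$.

The Gibbs forms of the two minimizers imply

$$\lambda n\big[\mathrm{KL}(q^+\|q_*)+\mathrm{KL}(q_*\|q^+)\big]=r^+\Delta-n\|h_{q^+}-h_{q_*}\|_n^2.$$

By Pinsker's inequality, $\Delta^2\le A\beta\,r^+\Delta$. Thus $y-h_{q_*}(x)=(1+\chi)r^+$ for some $\chi\in[0,A\beta]$.

Fix $\eta>0$. If $h_{q_*}(x)-f_\infty(z)>\eta$ and $y-f_\infty(z)\in(\eta/2,\eta)$, then $r^+<0$ while $g_*>\rho\eta/2$. The probability that both events occur therefore tends to zero. Given $x$ and the training sample, the probability of the second event is a fixed positive function of $z$. Hence the probability of the first event tends to zero. The opposite deviation is handled in the same way.

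Finally, $|h_{q_*}(x)-f_\infty(z)|\le C(|r^+|+|g_*|)$, and the square of the right side is uniformly integrable. We conclude that $\mathbb E\|h_{q_*}-f_\infty\|^2\to0$. ∎

## 5 RELAXATION AND ESCAPE

### 5.1 Relaxation in Bounded Time

The log-Sobolev bound in (F1) gives no information on bounded time intervals. Instead we show that, at a suitable time, $\mathcal L$ satisfies a convexity inequality along the transport from $q_t$ to $\tilde q_\epsilon$. This adapts the HWI argument of Otto and Villani (2000).

**Proposition 4.** *For fixed $S\ge1$,*

$$\mathcal L(q_S)\le\mathcal L_0+Y^2/S+o(1).$$

*Moreover, for each $\eta>0$ there is $c>0$ such that $q_S(|m|\ge\eta)\le e^{-cd}$ w.h.p.*

*Proof.* Since $\|r_t\|_n\le Y$ and $\|r_t\|_\infty\le2A$, Lemma 1(a) applies at all times. Consider two solutions of (1) driven by the same Brownian motion, with potentials $u,u'$ that obey the bounds of that lemma. Taylor's formula gives

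$$\nabla u(\theta)\cdot(\theta-\theta')\le u(\theta)-u(\theta')+C|\theta-\theta'|^2.$$

By Itô's formula,

$$\frac{\mathrm d}{\mathrm dt}\mathbb E|\theta_t-\theta_t'|^2\le C\,\mathbb E|\theta_t-\theta'_t|^2+2\,\mathbb E\big[(u-u')(\theta_t)-(u-u')(\theta_t')\big]. \tag{9}$$

*Step 1: concentration.* Fix $t\le S$ and a unit vector $e$. By (9) with $u'=u$, the function $\theta\mapsto\mathbb E[\theta_t\cdot e\mid\theta_s=\theta]$ is $e^{CS}$-Lipschitz for $s\le t$. Evaluated at $\theta_s$, it is a martingale with quadratic variation at most $C_S/d$. Its initial value is sub-Gaussian with variance parameter $C_S/d$, by concentration on the sphere. Its mean is $o(1)$ by (3). Hence

$$q_t(|\theta\cdot e|\ge\eta)\le e^{-c(S,\eta)d}\qquad\text{for all }t\le S,\ |e|=1. \tag{10}$$

*Step 2: no residual is large.* Let $q_t'$ be the dynamics with the $i$-th term of the loss deleted, and let $\bar r_i(t)=y_i-h_{q'_t}(x_i)$. In the last term of (9), each sample $j\ne i$ makes a nonpositive contribution. Sample $i$ contributes

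$$\frac{2\,r_{t,i}(\bar r_i-r_{t,i})}{\tau_dAn}\le\frac{\bar r_i^2}{2\tau_dAn}.$$

Grönwall's inequality and $n\asymp Ad$ give

$$|r_{t,i}-\bar r_i(t)|^2\le CA^2d\;\mathbb E|\theta_t-\theta'_t|^2\le C_S\int_0^S\bar r_i(s)^2\,\mathrm ds.$$

The function $h_{q_t'}$ is odd and independent of $x_i$. By the argument for (3), its Lipschitz constant is at most $C\sqrt A\,(1+\frac1n\sum_{j\ne i}y_j^2)^{1/2}$. Gaussian concentration therefore bounds the $L^p$ norm of $\bar r_i(t)$ over the data by $C_p\sqrt A$. It follows that $\mathbb E\max_i\bar r_i(t)^2\le C_pn^{2/p}A$. Taking $p$ large, we obtain

$$\int_0^S\|r_t\|_\infty^2\,\mathrm dt\le A^{5/4}\quad\text{w.h.p.}$$

By (2), also $\int_0^S\mathcal E_t\,\mathrm dt\le Y^2/2$. So there is a time $t\le S$ with

$$\|r_t\|_\infty\le A^{2/3}\qquad\text{and}\qquad\mathcal E_t\le Y^2/S.$$

Fix this time and drop it from the notation.

*Step 3: the potential is nearly flat.* Write $u=\ell\cdot\theta+u^{\rm nl}$, where $u^{\rm nl}=\tau_d^{-1}\langle r,\psi_\theta\rangle_n$ and $|\ell|\le C$. Apply Lemma 1(b) with $\delta=1/50$, and put $\Omega_\eta=\{\max_a|\theta\cdot\theta_a|<\eta\}$. By (10) and Proposition 2, both $q$ and $\tilde q_\epsilon$ give mass at most $e^{-cd}$ to the complement of $\Omega_{\eta/2}$.

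Integration by parts gives

$$\mathbb E_qb=\ell-\mathbb E_q[(\ell\cdot\theta)\theta]+\mathbb E_q\nabla u^{\rm nl}-\tfrac{d-1}d\,\mathbb E_q\theta.$$

The left side is $o(1)$, because $\mathbb E_q|b|^2=\mathcal E/(\tau_dA)$. By (3), $|\ell|\le\delta+o(1)$. Thus $u$, $\nabla u$ and $\nabla^2u$ are bounded by $3\delta$ on $\Omega_\eta$.

*Step 4: comparison.* Let $\tilde\theta=\exp_\theta\Delta$ be the optimal transport from $q$ to $\tilde q_\epsilon$, and set

$$R=u(\tilde\theta)-u(\theta)-\nabla u(\theta)\cdot\Delta.$$

Suppose that both endpoints lie in $\Omega_{\eta/2}$. If $|\Delta|\le1$, the arc between them lies in $\Omega_\eta$, and $|R|\le\frac32\delta|\Delta|^2$. If $|\Delta|>1$, the bounds at the endpoints give $|R|\le9\delta|\Delta|^2$. Hence

$$\mathbb E_qR\le9\delta\,\mathbb E_q|\Delta|^2+Ce^{-cd}.$$

By convexity, the loss at $\tilde q_\epsilon$ minus the loss at $q$ is at least $-\lambda d\,\mathbb E_q[u(\tilde\theta)-u(\theta)]$. Adding $\lambda$ times (F3), we get

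$$\mathcal L(\tilde q_\epsilon)-\mathcal L(q)\ge\lambda d\;\mathbb E_q\big[-b\cdot\Delta+\tfrac14|\Delta|^2\big]-o(1)\ge-\mathcal E-o(1).$$

The first claim follows from (8) and the monotonicity of $\mathcal L(q_t)$, since $\epsilon$ is arbitrary. The second claim is a case of (10). ∎

As $S$ is arbitrary,

$$\mathcal L(q_t)\le\mathcal L_0+o(1)\quad\text{uniformly in }t\ge t_d. \tag{11}$$

### 5.2 The Escape Time

While few neurons have crossed the barrier, the dual bound fixes the residuals, and hence the drift of the overlap. That drift in turn fixes the crossing rate. We estimate the rate with truncated scale functions, as in the classical theory of one-dimensional diffusions.

*Proof of Theorem 1(i) and (ii).* Call a side of the origin *open* if $J$ has a zero on it. We describe the positive side; the negative side is treated by reflection.

If the side is open, let $m_0$ be its first zero and put $B_+=\max_{[0,m_0]}J$. Regularity gives $J'(m_0)<0$, so $B$ is the smallest of the numbers $B_\pm$ over the open sides. Choose $0<a<m_0<a'<a''<1$ such that $J$ decreases on $[a,a'']$ and $J(a)<B/2$.

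Let $\mathcal M$ be the interval around $0$ that ends at this point $a$ on each open side, and at $\pm1$ on any other side. Then $J\ge cm^2-C\mathbf 1_{m\notin\mathcal M}$. Inequality (4) at $g_0$ becomes

$$\tfrac12\|r_t-g_0\|_n^2+cA\,\mathbb E_{q_t}m^2\le\mathcal L(q_t)-\mathcal L_0+CA\,q_t(m\notin\mathcal M)+o(1). \tag{12}$$

If $T>T_c$, no side is open, and (i) follows from (11), (12) and Proposition 3. From now on let $T<T_c$.

*Step 1: test functions.* It suffices to consider $\delta<B/20$ so small that $J\le-6\delta$ on $[a',a'']$. Choose $\eta>0$ such that $[-2\eta,2\eta]\subset\mathcal M$ and $J\le\delta$ on this interval.

Let $\chi$ be smooth and supported in $[-2\eta,a'']$. We require that it increases from $0$ to $1$ on $[-2\eta,2\eta]$, with $\chi'\ge c$ on $[-\eta,\eta]$, equals $1$ on $[2\eta,a']$, and decreases on $[a',a'']$. Define

$$F^\pm(m)=\frac1{Z^\pm}\int_{-1}^m\chi(s)\,e^{d(J(s)\pm\delta s)}\,\mathrm ds,$$

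where $Z^\pm$ is chosen so that $F^\pm(1)=1$. For large $d$,

$$e^{d(B_+-2\delta)}\le Z^\pm\le2e^{d(B_++\delta)}.$$

Consequently $F^\pm\le e^{-Bd/2}$ on $\{m\le\eta\}$, and $F^\pm\ge\frac12$ on $\{m\ge a\}$. Let $N^\pm(t)$ be the sum of $A\,\mathbb E_{q_t}F^\pm$ over the open sides. Then

$$\tfrac12A\,q_t(m\notin\mathcal M)\le N^\pm(t)\le2A\,q_t(|m|>\eta)+o(1). \tag{13}$$

*Step 2: the crossing rate.* The generator $\mathcal G_t$ of (1) acts on a function of $m$ by

$$\mathcal G_tF=\tfrac1d\big[(1-m^2)F''-(d-1)mF'\big]+(\nabla u_{r_t}\cdot\theta^\circ)F'.$$

Apply Lemma 1(a) and (c), approximating $g_0$ by bounded admissible functions. This gives

$$\nabla u_{r_t}\cdot\theta^\circ=(1-m^2)U'(m)/T+O(\|r_t-g_0\|_n)+o(1).$$

On the support of $\chi$ we therefore have

$$\mathcal G_tF^\pm=(1-m^2)\Big[\frac{\chi'(m)\,e^{d(J(m)\pm\delta m)}}{d\,Z^\pm}+(\pm\delta+\mathrm{err})\,(F^\pm)'\Big], \tag{14}$$

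where $|\mathrm{err}|\le C\|r_t-g_0\|_n+o(1)$.

Fix a small $\epsilon>0$. By Proposition 4, choose $S$ such that w.h.p. $\mathcal L(q_t)\le\mathcal L_0+\epsilon$ for all $t\ge S$. If $t\ge S$ and either $N^+(t)$ or $N^-(t)$ is at most $\epsilon$, then (12) and (13) give $\|r_t-g_0\|_n\le C\sqrt\epsilon$. For $\epsilon$ small enough, $|\mathrm{err}|\le\delta$.

At such times, the last term of (14) is nonpositive for $F^-$ and nonnegative for $F^+$. Hence

$$\mathcal G_tF^-\le\frac{Ce^{2\delta d}}{d\,Z^-},\qquad\mathcal G_tF^+\ge\frac{c\,e^{-\delta d}\mathbf 1_{|m|\le\eta}-Ce^{-5\delta d}}{d\,Z^+}.$$

By (3), $q_t(|m|\le\eta)\ge\frac12$ at all times. So each open side contributes positively to the derivative of $N^+$. For $t\ge S$ and large $d$, we conclude that

$$N^-\le\epsilon\ \Longrightarrow\ \frac{\mathrm dN^-}{\mathrm dt}\le2Ae^{-(B-4\delta)d},\qquad N^+\le\epsilon\ \Longrightarrow\ \frac{\mathrm dN^+}{\mathrm dt}\ge e^{-(B+3\delta)d}. \tag{15}$$

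*Step 3: before the escape.* Proposition 4 and (13) give $N^-(S)=o(1)$. By (15) and continuity, $N^-=o(1)$ on $[S,e^{(B-5\delta)d}]$. For $t\ge t_d$ in this interval, (11)–(13) give $A\,\mathbb E_{q_t}m^2=o(1)$. Proposition 3 now proves (i), with $5\delta$ in place of $\delta$.

*Step 4: after the escape.* By (15), $N^+$ reaches $\epsilon$ before time $e^{(B+4\delta)d}$, and it can never fall below $\epsilon$ again. From then on, (13) gives $A\,\mathbb E_{q_t}I(m)\ge\epsilon\eta^2/4-o(1)$. By (4) at $g_0$ and (11),

$$\rho\langle h_t,f_{\rm nl}\rangle=A\,\mathbb E_{q_t}U_{g_0}\ge\tau A\,\mathbb E_{q_t}I(m)-o(1)\ge\tau\epsilon\eta^2/4-o(1).$$

This proves (ii), with $4\delta$ in place of $\delta$. Since $\delta$ can be taken arbitrarily small, the theorem follows. ∎

## CONCLUSION

For single-index data, one scalar potential determines whether the mean field Langevin dynamics learns features and when it starts to do so. The finite sample enters that potential only through a shift of the temperature.

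Theorem 1 does not describe the test error between the onset time $e^{Bd}$ and equilibrium. During that period the aligned neurons reshape the potential, and the evolution may depend on its history. Other open directions are multi-index targets, activations with a quadratic component (for which the barrier can vanish), and networks of finite width.

# Appendix

## A OMITTED PROOFS

### A.1 Uniform Estimates on the Sample

*Proof of Lemma 1.* Say that $F$ has parameters $(s,b)$ if $\mathbb E|F|^p\le p!\,s^2b^{p-2}$ for all $p\ge2$. Consider at most $e^L$ such functions. By Bernstein's inequality, with probability at least $1-2e^{-L}$, all their empirical means are within

$$C\big(s\sqrt{L/n}+bL/n\big) \tag{16}$$

of their expectations.

The families below are indexed by a bounded number of unit vectors. They are $\mathrm{poly}(d)$-Lipschitz in the index when $|x|\le2\sqrt d$, and so are their expectations. A net argument therefore gives (16) for a whole family with $L=Cd\log d$.

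For a unit vector $e\perp\theta$, the derivatives of $\psi_\theta(x)$ of orders $0,1,2$ along the great circle with direction $e$ are $\Phi_j(\theta\cdot x,e\cdot x)$, where

$$\Phi_0(a,b)=\psi(a),\qquad\Phi_1(a,b)=\psi'(a)b,\qquad\Phi_2(a,b)=\psi''(a)b^2-a\psi'(a).$$

These variables are sub-exponential. Since $\psi$ is odd and $\mathbb E\psi'(Z)=0$, we have $\mathbb E\Phi_j(Z,b)=0$ for every $b$.

We also use that, for $|r|\le R$ and $\epsilon>0$,

$$|rF|\le\epsilon r^2+\min(F^2/\epsilon,\,R|F|). \tag{17}$$

If $F$ has bounded sub-exponential norm, the minimum has parameters $(C/\epsilon,CR)$.

(a) The gradient bound follows from $\hat\Sigma\preceq2I_d$ and Cauchy–Schwarz. The Hessian is bounded by $C\max_e\langle|r|,(e\cdot x)^2\rangle_n$, where $e$ runs over a $\frac14$-net of size at most $9^d$. Apply (17) with $\epsilon=1$ and $R=2A$, and then (16) with $L=Cd$. The resulting bound is $C(1+Y^2+Ad/n)\le C$.

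(b) Call $\theta$ *bad* if one of the three quantities exceeds $\delta$ there. Suppose that there are $K$ bad points $\theta_a$ with $|\theta_a\cdot\theta_{a'}|<\eta$ for $a\ne a'$. For suitable signs, orders $j_a$ and directions $e_a\perp\theta_a$, the function

$$F=\frac1K\sum_a\pm\,\Phi_{j_a}(\theta_a\cdot x,e_a\cdot x)$$

satisfies $\langle r,F\rangle_n>\tau_d\delta$.

The inner product of the $a$-th and $a'$-th summands would vanish if $\theta_a\cdot x$ were independent of the other three Gaussian variables involved. Gaussian interpolation therefore bounds it by $C(|\theta_a\cdot\theta_{a'}|+|\theta_a\cdot e_{a'}|)$. Since $\sum_a(\theta_a\cdot e)^2\le1+K\eta$ for every unit $e$, we get

$$\|F\|^2\le C(1/K+\eta)^{1/2}.$$

Now (16) and (17), with $R=A^{2/3}$, give uniformly

$$\tau_d\delta\le\epsilon Y^2+C\epsilon^{-1}(1/K+\eta)^{1/2}+o(1).$$

This is false if we first choose $\epsilon$ small and then choose $1/K$ and $\eta$ small. So a maximal family of bad points with pairwise overlaps below $\eta$ in absolute value has fewer than $K$ members. By maximality, it has the required property.

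(c) Since $\mathbb E[gx]=0$, we have $\mathbb E|\langle g,x\rangle_n|^2\le Cd/n$. The other claim is (16) for the functions $g\Phi_j$, which have parameters $(C,C)$.

(d) The derivative of $V$ in a direction $e\perp\theta$ is $\frac1n\sum_i\psi'(\theta\cdot x_i)(e\cdot x_i)x_i$, which has mean zero. It therefore suffices to bound the deviations of $\psi'(\theta\cdot x)(e\cdot x)(w\cdot x)$, for $e,w$ in a fixed $\frac14$-net of the sphere and all $\theta$.

The increments in $\theta$ have parameters $(C|\theta-\theta'|,C)$. Chain over $2^{-k}$-nets for $k\le C\log d$, using (16) with $L=Cd(k+1)$ at level $k$. The total deviation is at most

$$C\sum_k\Big(2^{-k}\sqrt{(k+1)/A}+(k+1)/A\Big)\le CA^{-1/2}.$$

The remainder beyond the last net is negligible by the polynomial Lipschitz bound. ∎

### A.2 Continuity of the Predictor

*Proof of Lemma 2.* Write $h_q=w_q\cdot x+A\,\mathbb E_q\psi_\theta$ and $W=W_2(q,q')$. Then

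$$\hat\Sigma(w_q-w_{q'})=\langle h_q-h_{q'},x\rangle_n-A(\mathbb E_qV-\mathbb E_{q'}V).$$

Lemma 1(d) gives the required bound for the linear part.

For the nonlinear part, let $\varphi(x)$ have unit $L^2$ norm, and put

$$P(\theta)=\langle\varphi,\psi_\theta\rangle=\sum_{j\ge3}\hat\sigma_j\,\varphi_j[\theta^{\otimes j}].$$

Here the $\varphi_j$ are the Hermite coefficient tensors of $\varphi$, so $\sum_j\|\varphi_j\|_F^2\le1$. By Cauchy–Schwarz, $\nabla^2P$ is bounded by $C$.

The second moment matrix of $\theta^{\otimes(j-1)}$ under $\pi$ has Frobenius norm $(\mathbb E(\theta\cdot\theta')^{2j-2})^{1/2}\le\sqrt3/d$, where $\theta'$ is an independent copy of $\theta$. Hence

$$\|\nabla P\|_{L^2(\pi)}\le Cd^{-1/2}\sum_jj|\hat\sigma_j|\,\|\varphi_j\|_F\le Cd^{-1/2}.$$

Since $|\nabla P|$ is $C$-Lipschitz, (3) gives $\|\nabla P\|_{L^2(q)}\le CA^{-1/2}$. It also gives $W\le CA^{-1/2}$. Taylor expansion along an optimal coupling yields

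$$A\,|\mathbb E_qP-\mathbb E_{q'}P|\le CA(A^{-1/2}W+W^2)\le C\sqrt A\,W.$$

Take the supremum over $\varphi$. ∎

### A.3 The Primal Construction

*Proof of Proposition 2.* Write $x=z\theta^\circ+\xi$ and $\theta=m\theta^\circ+\sqrt{1-m^2}\,\omega$. Under $\pi$, the direction $\omega$ is uniform and independent of $m$. The vectors $\xi_i$ are independent of the values $g_i=g(z_i,y_i)$.

*Step 1: memorizing neurons.* Let $\zeta$ be odd, bounded and Lipschitz, with $\mathbb E[Z\zeta(Z)]=0$. Define

$$\Gamma(\omega)=\prod_{i\le n}\big(1+\beta g_i\,\zeta(\omega\cdot\xi_i)\big),\qquad\nu\propto\Gamma\,\pi.$$

The weight $\Gamma$ is positive for large $d$. Let $\Gamma_{-i}$ be the same product without its $i$-th factor.

Condition on all the $(z_i,y_i)$. Then $\mathbb E\Gamma(\omega)=1$. Put $R=\omega\cdot\omega'$. Since the Hermite expansion of $\zeta$ starts at degree three or higher,

$$|\mathrm{Cov}(\Gamma(\omega),\Gamma(\omega'))|\le C\lambda^{-1}|R|^3e^{CR^2/\lambda}.$$

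The same holds for $\Gamma_{-i}$. As $1/\lambda=o(d)$, independent uniform directions satisfy $\mathbb E[|R|^pe^{CR^2/\lambda}]\le C_pd^{-p/2}$.

Let $F(\cdot,z)$ be uniformly bounded, and write $F_i=F(\omega\cdot\xi_i,z_i)$. Integrals $\mathrm d\omega$ are taken against the uniform probability measure. The covariance bound gives

$$\mathbb E\Big(\int(\Gamma_{-i}-1)F_i\,\mathrm d\omega\Big)^2\le C\lambda^{-1}d^{-3/2}\to0. \tag{18}$$

In the same way, $\int\Gamma\,\mathrm d\omega=1+o(1)$.

If $F(\cdot,z)$ is odd, then $\int F_i\,\mathrm d\omega=0$, and the covariance of $F_i$ at $\omega$ and $\omega'$ is $O(|R|)$. In that case

$$\mathbb E\Big(A\int\Gamma_{-i}F_i\,\mathrm d\omega\Big)^2\le CA^2\lambda^{-1}d^{-2}=O(A/d)\to0. \tag{19}$$

Take $F(a,z)=\mathbb E_m\,\sigma(mz+\sqrt{1-m^2}\,a)$, with $m$ distributed as under $\pi$. This function is odd in $a$. Estimate (19), applied at a fresh input, gives $\|h_\nu\|=o(1)$. At a training input,

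$$A\int\Gamma F_i\,\mathrm d\omega=A\int\Gamma_{-i}F_i\,\mathrm d\omega+A\beta g_i\int\Gamma_{-i}\,\zeta(\omega\cdot\xi_i)F_i\,\mathrm d\omega.$$

Since $m\to0$ and $|\xi_i|^2/d\to1$, the integral $\int\zeta(\omega\cdot\xi_i)F_i\,\mathrm d\omega$ tends to $\mathbb E[\zeta(Z)\psi(Z)]$ in $L^2$. By (18) and (19),

$$\big\|h_\nu-\kappa\,\mathbb E[\zeta(Z)\psi(Z)]\,g\big\|_n=o(1).$$

Write $\zeta_i=\zeta(\omega\cdot\xi_i)$. The same computation with $F=\zeta$ shows that $A\,\mathbb E_\nu\zeta_i-\kappa g_i\,\mathbb E\zeta(Z)^2$ tends to zero in the empirical norm. By (18), so does $\mathbb E_\nu\zeta_i^2-\mathbb E\zeta(Z)^2$. Expanding $\log\Gamma$ to second order gives

$$\lambda\mathrm{KL}(\nu\|\pi)=\frac1n\sum_i\Big(Ag_i\,\mathbb E_\nu\zeta_i-\frac{A\beta}2g_i^2\,\mathbb E_\nu\zeta_i^2\Big)+o(1)=\frac\kappa2\|g\|^2\,\mathbb E\zeta(Z)^2+o(1).$$

Also $\mathbb E\int\Gamma^2\mathrm d\omega\le e^{C/\lambda}$, so $\|\mathrm d\nu/\mathrm d\pi\|_{L^2(\pi)}=e^{o(d)}$.

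Now let $\zeta$ tend to $\psi$ in Gaussian $L^2$, sufficiently slowly with $d$. We obtain a measure $\nu$ with the same density bound and with

$$\|h_\nu\|=o(1),\qquad\|h_\nu-\kappa vg\|_n=o(1),\qquad\lambda\mathrm{KL}(\nu\|\pi)=\tfrac12\kappa v\|g\|^2+o(1).$$

*Step 2: aligned neurons.* Let $\pi_{m'}$ be $\pi$ conditioned on $m\in[m',m'+1/d]$. For $m'$ bounded away from $\pm1$, its density with respect to $\pi$ is $e^{dI(m')+O(\log d)}$ on its support.

Give weight $c_j/A$ to $\pi_{m_j}$. This component contributes $c_js_{m_j}+o(1)$ to the predictor in $L^2$. Its entropy cost, multiplied by $\lambda$, is $\tau c_jI(m_j)+o(1)$.

For the linear term, take $m'=\pm A^{-1/4}$, with the sign chosen so that $w=a/(\hat\sigma_1Am')\ge0$. Give weight $w$ to $\pi_{m'}$. Expand $\sigma(mz+\sqrt{1-m^2}\,\omega\cdot\xi)$ in $mz$. The term of order zero averages to zero by oddness, so this component contributes $az+o(1)$ in $L^2$. Both its entropy cost multiplied by $\lambda$ and its contribution to $A\,\mathbb E\,m^2$ are $o(1)$. Its density is $e^{o(d)}$.

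*Step 3: the mixture.* Let $\tilde q$ give the remaining weight, which is $1-o(1)$, to $\nu$. The components of Step 2 do not depend on the data, so their approximations also hold in the empirical norm. This proves the two statements about $h_{\tilde q}$, and convexity of $\mathrm{KL}$ gives (7).

Suppose that the sum is empty. Under $\nu$ the overlap has the same law as under $\pi$, so $A\,\mathbb E_{\tilde q}m^2=o(1)$. The density of $\tilde q$ has $L^2(\pi)$ norm $e^{o(d)}$, and Cauchy–Schwarz gives the bound on $\tilde q(E)$. ∎
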